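# Doubly Saturated Ramsey Graphs: The Minimum Order Is $2t+\Theta(t^{2/3})$ for Fixed Clique Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is doubly saturated $R(s,t)$-good if it has no $s$-clique and no independent $t$-set, but acquires one whenever an edge is added or removed. Przybocki, Mackey, Heule, and Subercaseaux constructed such graphs on $6t-11$ vertices for $s=4$ and asked whether this order is the least possible. We show that for every fixed $s\ge3$ and all sufficiently large $t$, the least order is $2t+\Theta_s(t^{2/3})$. In particular, for large $t$ their bound can be reduced by a factor tending to three, and no further.

## 1 Introduction

In 1982, Grinstead and Roberts [3] exhibited three Ramsey graphs that, like the five-cycle, tolerate no change to any single pair of vertices. The first infinite family of such graphs was found only recently, by Przybocki, Mackey, Heule, and Subercaseaux [7]. This paper determines how small these graphs can be when the forbidden clique is fixed and the forbidden independent set is large.

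### 1.1 Problem and results

Call a graph *$R(s,t)$-good* if its clique number is less than $s$ and its independence number is less than $t$. It is *doubly saturated* if, in addition, it is neither complete nor empty and every edge addition or removal destroys goodness. Let $\mathsf{DS}(s,t)$ be the least order of such a graph, or $\infty$ if there is none.

The main theorem of [7] gives $\mathsf{DS}(4,t)\le 6t-11$ for $t\ge4$. For large $t$, we improve this bound and extend it to every clique size.

**Theorem 1.** *For every $s\ge3$ there are constants $C_s$ and $t_s$ such that, for all $t\ge t_s$, there is a doubly saturated $R(s,t)$-good graph on at most $2t+C_st^{2/3}$ vertices.*

The lower bound in [7] is $2s+2t-7$. Our second result shows that the term $t^{2/3}$ is necessary.

**Theorem 2.** *For all $s,t\ge3$,*
$$\mathsf{DS}(s,t)\ge 2t-3+\big((s-2)(t-1)(t-2)\big)^{1/3}.$$

Thus, for fixed $s\ge3$ and $t\to\infty$,
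$$\mathsf{DS}(s,t)=2t+\Theta_s(t^{2/3}).$$
This answers two questions from [7]. The identity $\mathsf{DS}(4,t)=6t-11$ proposed in their Question 1 fails for all large $t$, and $\mathsf{DS}(s,t)$ does grow linearly for each fixed $s$. Our constants are very large, so Theorem 1 gives no improvement for small $t$.

### 1.2 Our method

Our graphs consist of a large induced matching and a core of $O_s(t^{2/3})$ vertices. The matching edges are indexed by points of $\mathbb F_q^3$, and core vertices are attached to them along lines and surfaces.

An independent set loses one vertex for each matching edge whose two ends both have neighbors in its core part. This lets us penalize a choice of core vertices without making those vertices adjacent.

Section 2 provides a gadget that makes the edges of the core critical. Sections 3 and 4 prove Theorem 1 for $s\ge4$ and $s=3$, respectively. Section 5 proves Theorem 2.

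### 1.3 Related work

*Double saturation.* Saigal and Parthasarathy [8] proved that a circulant construction conjectured in [7] works, obtaining $\mathsf{DS}(3,t)\le5t-10$ for odd $t\ge17$. Theorem 1 also improves this for large $t$.

*Saturated and critical graphs.* Füredi and Seress [2] and Alon, Erdős, Holzman, and Krivelevich [1] built saturated graphs of low maximum degree by attaching many vertices to a small core through a finite geometry. We borrow that idea. Our use of matching edges generalizes odd subdivision, a classical operation on $\alpha$-critical graphs [6, Chapter 12]. The lower bound combines a theorem of Hajnal [4] with Lovász's linear-algebraic method for critical graphs [5].

### 1.4 Preliminaries

We write $\omega$ and $\alpha$ for the clique and independence numbers, and $I_t$ for an independent set of size $t$. An edge is *critical* if its removal increases $\alpha$.

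Suppose that $V(G)$ is partitioned into an induced matching with $\mu$ edges and a *core*. The two ends of a matching edge are *mates*. The *cost* of a set $I$ of core vertices is the number of matching edges both of whose ends have neighbors in $I$. The *value* of $I$ is $|I|$ minus its cost.

**Lemma 1.** *Let $\nu$ be the largest value of an independent subset of the core. Then $\alpha(G)=\mu+\nu$, and the following edges are critical:*

- (a) *a core edge that is the only edge spanned by a set of value $\nu+1$;*
- (b) *a matching edge with no neighbor in some independent set of value $\nu$;*
- (c) *an edge from a core vertex $u$ to a matching vertex $\xi$, if some independent set of value $\nu$ contains $u$, no other neighbor of $\xi$, and a neighbor of the mate of $\xi$.*

*Proof.* A set $I$ can be extended, without new edges, by one end of each matching edge not counted in its cost, and by no more. This gives the formula. In each of the three cases the extension yields $\mu+\nu+1$ vertices spanning only the given edge, provided that we take both ends in (b) and add $\xi$ in (c). ∎

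## 2 A gadget with critical edges

Fix $m\ge2$. A *cell* is a copy of $K_m$. To *join two cells along* a matching between them is to add all edges between them **except** the pairs in that matching. A *transversal* of a set of cells consists of one vertex from each.

**Lemma 2.** *There are graphs $X_{c,e}$, for $c\ge0$ and $e\in\{m-1,m\}$, and graphs $Q_w$ of order $4(w-1)^2$, for $w\ge2$, with the following properties. All maximal cliques have size $c+2$ in $X_{c,e}$ and size $w$ in $Q_w$, and their number is at most the square of the order.*

*Take a cell for each vertex of $X_{c,e}$ and of $Q_w$, initially with no edges between cells. Then every cell of $X_{c,e}$ can be joined to every cell of $Q_w$ along a matching of size $e$ so that:*

- (a) *for maximal cliques $A$ of $X_{c,e}$ and $B$ of $Q_w$, no transversal of $A\cup B$ is independent;*
- (b) *every edge between two cells is the only edge spanned by a transversal of some such $A\cup B$.*

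*Proof.* **Step 1: Cliques.** Let $D$ be a triangle-free graph without isolated vertices. Define $D^{(k)}$ on $V(D)\times[k]^2$ as follows. The vertex $(\kappa,h,j)$ has *class* $\kappa$ and belongs to the *team* $(\kappa,h)$. Each team is a clique. For $\kappa\kappa'\in E(D)$, join $(\kappa,h,j)$ to $(\kappa',h',j')$ if $j=h'$ or $j'=h$.

Every vertex is complete to a team in each neighboring class. A clique meets at most two teams. If it has two vertices in $(\kappa,h)$, then one of them has $j\ne h'$, so the clique has at most one vertex in $(\kappa',h')$. Hence every maximal clique consists of a team and one vertex of a neighboring class.

Set $Q_w=C_4^{(w-1)}$, with classes in $\mathbb Z_4$.

**Step 2: Tables.** A *table* is a tuple $\tau=(\tau_\kappa)_{\kappa\in\mathbb Z_4}$ of matchings of size $e$ in $[m]\times[m]$ such that, for every $\kappa$, each $i\in[m]$ occurs as a first coordinate in $\tau_\kappa$ or $\tau_{\kappa+2}$. Tables $\tau,\tau'$ *clash* if there are no $\kappa,i,i',j,j'$ with
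$$(i,j)\in\tau_\kappa,\quad(i',j)\in\tau'_\kappa,\quad(i,j')\in\tau_{\kappa+1},\quad(i',j')\in\tau'_{\kappa+1}.$$

We claim that if $(u,v)\notin\tau_\kappa$, then there are $\kappa'\in\{\kappa\pm1\}$, $v'\in[m]$, and a table $\tau'$ clashing with $\tau$ such that
$$(u,v)\in\tau'_\kappa,\qquad (u,v')\in\tau_{\kappa'}\cap\tau'_{\kappa'}.\tag{1}$$

Choose $\kappa'$ and $v'$ with $(u,v')\in\tau_{\kappa'}$, and fix $u^*\ne u$. Extend each $\tau_\ell$ to a permutation $\pi_\ell$. Let $\sigma_{\kappa\pm1}$ be the identity, and let $\sigma_{\kappa+2}$ be a permutation without fixed points. Let $\sigma_\kappa$ be a permutation sending $u$ to $\pi_\kappa^{-1}(v)$ with as few fixed points as possible.

Let $\tau'_\ell$ be the graph of $\pi_\ell\circ\sigma_\ell$. If $e=m-1$, delete the pair with first coordinate $u^*$ when $\ell\in\{\kappa,\kappa'\}$, and the pair with first coordinate $u$ otherwise. Then $\tau'$ is a table satisfying (1).

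If $(i,j)\in\tau_\ell$ and $(i',j)\in\tau'_\ell$, then $i=\sigma_\ell(i')$. So the tables clash unless some fixed point of $\sigma_\kappa$ is a first coordinate in both $\tau_\kappa$ and $\tau'_\kappa$. Now $\sigma_\kappa$ has a fixed point only if $\pi_\kappa(u)=v$. In that case $e=m-1$ and $\tau_\kappa$ omits $u$. The only other possible fixed point is $u^*$, when $m=2$, and $\tau'_\kappa$ omits it. This proves the claim.

**Step 3: The gadget.** Let $D$ be the bipartite graph on two copies of the set of tables in which clashing tables are adjacent. By the claim, $D$ has no isolated vertices. Set $X_{c,e}=D^{(c+1)}$, and join a cell of class $\tau$ to a cell of class $\kappa$ along $\tau_\kappa$.

Property (a) holds because $A$ contains two clashing tables and $B$ contains two consecutive classes.

For (b), consider an edge from vertex $u$ of a cell of class $\tau$ to vertex $v$ of a cell of class $\kappa$. Take $\tau',\kappa',v'$ from the claim. Complete the first cell to a maximal clique with a team of class $\tau'$, and choose $u$ throughout that team. Complete the second with a team of class $\kappa'$, and choose $v'$ throughout. By (1), no further edge appears. ∎

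## 3 Doubly saturated $R(s,t)$-good graphs for $s\ge4$

Throughout this section, $s\ge4$ is fixed, $m=s-2$, and $t$ is large. Choose a prime $q$ with $t\le q^3\le8t$.

### 3.1 Lines and sheets

Each point $p\in\mathbb F_q^3$ has two *literals* $p^+$ and $p^-$, which are mates. Two sets of literals *conflict* at $p$ if one contains $p^+$ and the other contains $p^-$.

In each of the three coordinate planes, choose four directions other than the axes. Call two of them positive and two negative. A *line* is the set of positive literals on an affine line with a positive direction, or the set of negative literals on an affine line with a negative direction. There are $12q^2$ lines.

Let $z$ be a standard coordinate. Let $x,y$ be linear forms in the other two coordinates whose kernels in the plane $z=0$ are a positive and a negative direction, respectively. For monic cubics $f,g$, the set
$$\{p^+:x=f(z)\}\cup\{p^-:y=g(z)\}$$
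is a *sheet*. To *trim* it, delete every pair of mates that it contains. Every line lies in a sheet.

Fix one such system $(z,x,y)$, and call the planes on which this $z$ is constant *slices*. The *code sheet* of $f$ is the trimmed sheet in this system with $g=f$. For $\Gamma\le q$, let $\mathcal F_\Gamma$ be the set of the $\Gamma q^2$ monic cubics whose quadratic coefficient lies in $\{0,\dots,\Gamma-1\}$.

**Lemma 3.** *Let $T$ be a subset of a sheet.*

- (a) *Every line conflicts with $T$ at no more than three points.*
- (b) *Every literal outside $T$ lies on a line disjoint from $T$.*
- (c) *For $\xi\in T$, some line conflicts with $T$ exactly at the point of $\xi$.*
- (d) *There is a family of at most $9q^2$ trimmed sheets such that any two literals at distinct points lie in a common member.*
- (e) *The code sheets of any $k\ge2$ members of $\mathcal F_\Gamma$ have at least $(K-3)k/(2\Gamma)$ conflict points in any union of $K\ge3$ slices.*

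*Proof.* In (a)–(c), it suffices by symmetry to treat one sign.

(a) Consider a negative line. If $z$ varies on it, then $x=f(z)$ restricts to a cubic equation. Otherwise $x$ varies on it, and the equation has one solution.

(b) Let $p^+\notin T$. If $p$ is off the surface $x=f(z)$, use the line on which $z$ and $x$ are constant. Otherwise use the other positive direction with $z$ constant. That line meets the surface only at $p$.

(c) For $\xi=p^+$, use the negative line through $p$ on which $z$ and $y$ are constant.

(d) Fix one system for each of the three choices of $z$. Take $f\in\mathcal F_1$ and $g=f+\gamma$ with $\gamma\in\{0,1,2\}$. Given two literals, choose a coordinate $z$ that separates their points. Choose $\gamma$ different from $y-x$ at both points, so that neither can be trimmed. Then choose $f$ by interpolation.

(e) If the polynomials take $v$ distinct values on a slice, that slice has $v(v-1)$ conflict points. Distinct monic cubics agree at most twice, so $v\ge2$ on all but two slices. At least $k/\Gamma$ of the polynomials share a quadratic coefficient, and these are determined by their values on any two slices. Hence $v^2\ge k/\Gamma$ on all but one slice. On the remaining slices, $v(v-1)\ge v^2/2\ge k/(2\Gamma)$. ∎

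### 3.2 Cells and their supports

We use constants $w\ge53$, $N$, $K$, and $K'$. They will be chosen in this order and depend only on $s$.

**Labels.** Let $Y$ be the Cartesian product of the following graphs:

- the complete graph on $\{0,\dots,w\}$;
- six copies of $Q_w$;
- six copies of $X_{c,e}$ for each $0\le c\le21$ and $e\in\{m-1,m\}$.

Vertices of $Y$ are *labels*, and the first coordinate of a label is its *switch*. A clique of $Y$ varies in only one coordinate. It has at most $w$ elements unless it is a *switch clique*, that is, a clique running through all $w+1$ switch values. The number of maximal cliques of $Y$ is bounded by a polynomial in $w$.

**Rules.** A *rule* is a pair $(Y_0,Y_1)$ of sets of labels, of one of two kinds.

- For each set $J$ of two coordinates and each ordered pair $y_0,y_1$ of distinct nonadjacent vertices in the product of those two factors, take $Y_i=\{a:a_J=y_i\}$.
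- For $k\in\{0,1\}$, let $Y_0$ consist of the labels with switch different from $k$, and let $Y_1=\emptyset$. These two rules are *special*.

No clique of $Y$ meets both sets of a rule.

**Zones.** The construction has a left and a right *side*. For each rule, set aside 13 left *zones* of $K$ slices each and 13 right zones of $K'$ slices each, all disjoint. They contain $O_s(q^2)$ points in total. Extend their union to a set $P\subseteq\mathbb F_q^3$ with
$$|P|=t-w-2.$$
The added points form one more zone, which belongs to neither side.

In each zone of a special rule, pick a slice, and call its negative lines $y=0$ and $y=1$ *guards*. Number the guards of each side $1,\dots,52$.

**Blocks.** On either side, a *body* can be the empty set or the restriction of a line to one zone. On the right, a body can also be the restriction of a member of the family in Lemma 3(d) to the union of two pieces. Here a piece is either a single slice of a left zone or an entire zone that is not a left zone.

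A *prototype* on a given side consists of a body and a set of at most six *reserved* zones that includes all zones met by the body. We use every prototype. Those with empty body are listed $q$ times, and the copies are treated as distinct. Each prototype gives $2N$ *blocks*.

There are at most $\Gamma q^2/2$ left blocks, where $\Gamma$ is a constant independent of $K$ and $K'$. There are at most $\Gamma'q^2/2$ right blocks, where $\Gamma'$ is independent of $K'$. Let $\Lambda$ be $|V(Y)|$ times the number of zones, and put
$$K=2\Gamma\Lambda+3,\qquad K'=2\Gamma'\Lambda+3.$$
Assign distinct polynomials $f_{\lambda,i}\in\mathcal F_\Gamma$ to the pairs consisting of a left block $\lambda$ and $i\in\{0,1\}$. Do the same on the right with $\mathcal F_{\Gamma'}$.

**Supports.** A block $\lambda$ has one cell for each label $a$. Its *support* $S(\lambda,a)$ consists of the following literals:

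1. the body of $\lambda$, if the switch of $a$ is nonzero;
2. in each unreserved zone of its own side whose rule has $a\in Y_i$, the part of the code sheet of $f_{\lambda,i}$ in that zone;
3. the guard of the opposite side numbered by the switch of $a$, if there is one and its zone is unreserved.

Within each zone, a support is a subset of a sheet and contains no two mates.

The *cost* of a set of cells is the number of points at which their supports conflict. A set of cells is *free* if it lies in one block and its labels form a clique of $Y$.

**Lemma 4.**

- (a) *A free set has cost zero.*
- (b) *Every cell conflicts with some cell of every switch clique in every opposite block.*
- (c) *Two cells on opposite sides conflict at no more than 21 points.*
- (d) *A non-free set $U$ of cells on one side has at least $|U|$ conflict points in the zones of that side.*
- (e) *If $S(\lambda,a)$ meets a zone $Z$, then $S(\lambda,a')$ avoids $Z$ for some label $a'$ adjacent to $a$.*

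*Proof.* (a) In any one zone, the cells use only their common body, only one code sheet, or only negative literals.

(b) The label of the given cell lies in $Y_0$ for some special rule. On the side of that cell, one of the 13 zones of this rule is reserved by neither block. The cell has a code sheet there, and every code sheet conflicts with at least one of the two guards in that zone.

(c) Apply Lemma 3(a). The body and guard of the left cell give at most three conflicts each. Its code sheets have at most three conflicts with the guard of the right cell. Inside the left zones, the right body is either part of a line in one zone or part of a sheet in at most two slices. In two slices the left code sheets are covered by four lines, so this body gives at most twelve further conflicts.

(d) Choose two cells of $U$ that do not form a free set. If their labels are distinct and nonadjacent, some rule has one label in $Y_0$ and the other in $Y_1$. Otherwise the blocks differ and the labels agree in two coordinates, so some rule has both labels in $Y_0$. In either case, the two cells use distinct polynomials in a zone that neither block reserves.

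Moreover, $U$ meets at least $|U|/|V(Y)|$ blocks, and every cell has a code sheet in some zone. So the zone in which $U$ uses the most polynomials has at least $\max(2,|U|/\Lambda)$ of them. Apply Lemma 3(e).

(e) If the support meets $Z$ in its body or a guard, change the switch to 0. If it has a code sheet there under special rule $k$, change the switch to $k$. For any other rule, move one coordinate in $J$ to a neighbor. ∎

### 3.3 Joining the two sides

Let $\lambda,\rho$ be blocks on opposite sides, in either order. We identify their cells with their labels. For $a$ in $\lambda$ and $b$ in $\rho$, let $c(a,b)$ be the number of conflicts between their supports. Let $e(a,b)=m$ if the supports share a literal, and $e(a,b)=m-1$ otherwise.

A *pattern* joins each such pair of cells along a matching of size $e(a,b)$. As in Lemma 1, the value of a vertex set is its size minus the cost of its cells. A pattern is *good* if:

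- **(G1)** for nonempty free sets $A$ in $\lambda$ and $B$ in $\rho$, every independent transversal of $A\cup B$ has value at most $w+1$;
- **(G2)** every edge between $\lambda$ and $\rho$ is the only edge spanned by a set of value $w+2$.

This definition is symmetric in the two blocks.

**Lemma 5.** *If $w$ is large enough in terms of $s$, a good pattern exists. It can be chosen to satisfy any one request of either of the following kinds.*

- **(R1)** *Let $u,u'$ be vertices of $\lambda$ that are equal or lie in different cells. Let $b$ be a cell of $\rho$ whose support is disjoint from the supports of their cells. The request is that $u$ and $u'$ be complete to $b$.*
- **(R2)** *Let $a_1,a_2$ be adjacent labels in $\lambda$, and let $u$ be a vertex of $a_1$. Suppose that every cell of $\rho$ with switch $w$ conflicts with $a_1$ but not with $a_2$. The request is that, for some $w$-clique $W$ of such cells, $\{a_1,a_2\}\cup W$ have an independent transversal containing $u$.*

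*Proof.* **Step 1: A random pattern.** Call a non-switch coordinate *idle for $\lambda$* if it is not involved in the rule of any zone met by the body of $\rho$. At most four non-switch coordinates are not idle. Changing an idle coordinate alters a support in $\lambda$ only in zones that all supports in $\rho$ avoid. Define idle coordinates for $\rho$ in the same way.

Choose two $Q_w$-coordinates $j,j'$ that are idle for $\rho$. For each $(c,e)$, choose an $X_{c,e}$-coordinate $i(c,e)$ that is idle for $\lambda$. View the pairs $(a,b)$ as entries of a matrix. Given an entry with parameters $(c,e)$, vary $a$ in coordinate $i(c,e)$ and $b$ in coordinate $j$ to obtain its *rectangle*. This is defined because $c\le21$.

The set of conflict points and the number $e$ are constant on each rectangle. Hence the rectangles partition the matrix.

Place the gadget of Lemma 2 on each rectangle. In doing so, identify each of its row and column cells with $[m]$ by a uniformly random bijection. These bijections are independent over all pairs consisting of a rectangle and one of its cells.

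A transversal from Lemma 2(b) has $w+c+2$ vertices and cost $c$. So (G2) always holds.

For (R2), take a $w$-clique $W$ with switch $w$ that varies in coordinate $j'$. The entries of $\{a_1,a_2\}\times W$ lie in distinct rectangles. Fix the two bijections governing each of these entries so that a prescribed transversal containing $u$ is independent. This is possible since $e\ge1$. All other bijections remain random.

**Step 2: Possible failures of (G1).** Call a pair of free sets $(A,B)$ *exposed* if:

- $|A|,|B|\ge2$ and $|A|+|B|=w+2$;
- outside one row and one column, each entry of $A\times B$ is governed by an unfixed bijection that governs no other entry of $A\times B$.

We show that if (G1) fails, then some exposed pair has an independent transversal.

Suppose that $(A,B)$ violates (G1), so that $|A|+|B|\ge w+2+\operatorname{cost}(A\cup B)$. By Lemma 4(b), we have $|A|,|B|\ge2$. By Lemma 2(a), $A\times B$ does not lie in a single rectangle.

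First suppose that $B$ varies in coordinate $j$. Then each row of $A\times B$ lies in one rectangle. If two rows shared a rectangle, the clique $A$ would vary in the row coordinate of that rectangle, and all rows would share it. So different rows lie in different rectangles, and each entry has its own column bijection. These bijections can be fixed only in the columns $B\cap W$, and there is at most one such column.

Now suppose that $B$ varies in another coordinate. Then different columns lie in different rectangles, and each entry has its own row bijection. These bijections can be fixed only at entries with row $a_1$ or $a_2$ and a column of switch $w$.

If the entries with fixed bijections are confined to neither one row nor one column, then $a_1,a_2\in A$ and $B$ has two labels of switch $w$. In that event the cost is positive and $|B|\le w$. We may then discard $a_2$ and still have $|A|\ge2$ and $|A|+|B|\ge w+2$.

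In both cases, shrinking $A$ and $B$ gives an exposed pair.

**Step 3: The union bound.** Fix an exposed pair. Condition on all bijections except those selected for the entries outside the distinguished row and column. The matchings in that row and column leave at most $m$ candidates for an independent transversal. Each other entry accepts a given candidate with probability at most $1/m$, independently.

Writing $k=\min(|A|,|B|)$, the probability of an independent transversal is therefore at most
$$m^{1-(|A|-1)(|B|-1)}\le m\,2^{-(k-1)w/2}.$$

The smaller set consists of $k$ elements of a maximal clique, and the larger omits at most $k-1$ elements of a maximal clique. Thus (G1) fails with probability at most
$$w^{O_s(1)}\sum_{k\ge2}(w+1)^{2k}\,2^{-(k-1)w/2}.$$
This bound depends only on $s$ and $w$. We choose $w$ so that it is less than $m^{-2}$.

This proves existence, with or without a request (R2). For (R1), fix no bijections. The vertices $u,u'$ are both unmatched in their matchings with $b$ with probability at least $m^{-2}$, so some good pattern has this property. ∎

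Identify the vertices of every block with $V(Y)\times[m]$. A request is then described by a side, a kind, and a few vertices and labels. Let $N$ be the number of descriptions, and index them by $\mathbb Z_N$.

For each pair of opposite prototypes, number the $2N$ blocks of each by $\mathbb Z_N$, using every number twice. Choose all these numberings uniformly and independently. Assign request $i+j$ to the pair of blocks numbered $i$ and $j$. Give that pair a good pattern, satisfying the request if its hypotheses hold. Then:

- **(A1)** Given a block $\lambda$, a request, and an opposite prototype, some block of that prototype is assigned this request with $\lambda$.

We may also assume:

- **(A2)** Given distinct blocks $\lambda,\lambda'$ on one side, requests $r,r'$, and a set of at most six zones, some opposite block with empty body reserves exactly these zones and is assigned $r$ with $\lambda$ and $r'$ with $\lambda'$.

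Indeed, a fixed block of a suitable prototype works with probability at least $1/(2N^2)$, independently over the $q$ copies of the prototype. There are $O_s(q^4)$ conditions, so all hold with positive probability when $q$ is large.

### 3.4 Proof of Theorem 1 for $s\ge4$

Let $G$ consist of the matching $\{p^+p^-:p\in P\}$ and a core formed by all the cells. Make each cell complete to its support, and join opposite blocks by the patterns just chosen. There are no edges between distinct cells on the same side. The order of $G$ is
$$2|P|+O_s(q^2)\le2t+O_s(t^{2/3}).$$
Recall that the support of a cell with switch $w$ contains its body and no guard.

**Part 1: $\omega(G)<s$.** Mates have no common neighbor. Any other clique contains at most one literal and meets at most one cell on each side. Without a literal, it has at most $2m-(m-1)=m+1$ vertices. If it contains a literal and meets two cells, these cells are joined along a perfect matching. So a clique containing a literal also has at most $m+1=s-1$ vertices.

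**Part 2: $\alpha(G)=t-1$.** An independent subset of the core is a transversal of some set of cells. If the cells on each side are free, its value is at most $w+1$. This follows from (G1), or from $\omega(Y)=w+1$ if one side is empty.

Otherwise, by Lemma 4(d), each non-free side incurs a cost of at least its own size within its own zones. The value is again at most $w+1$.

A switch clique attains this value, so $\alpha(G)=|P|+w+1=t-1$.

**Part 3: Adding any edge creates a $K_s$.** We find a $K_m$ in the common neighborhood of each nonadjacent pair.

*Two literals.* By Lemma 3(d), they lie in a common right body, and hence in the support of a cell.

*Vertices $u,v$ in opposite cells.* The other $m-1$ vertices of the cell of $u$ are common neighbors. If the two supports share a literal, add that literal. Otherwise add the unmatched vertex of the cell of $v$.

*A vertex $u$ of a cell $a$, and a literal $\xi$ outside its support.* Let $Z$ be the zone of $\xi$. By Lemma 3(b), some line through $\xi$ avoids the support of $a$ within $Z$. Use its restriction to $Z$ as the body of an opposite prototype. Reserve $Z$ and the at most three zones of that opposite side that the support of $a$ meets. In any block of this prototype, the support of a cell with switch $w$ contains $\xi$ and is disjoint from that of $a$. By (A1) and (R1), some such cell is complete to $u$.

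*Vertices in different cells on one side.* Their supports meet at most six zones of the opposite side. In an opposite block with empty body that reserves these zones, a cell with switch $w$ has support disjoint from both. Apply (R1), using (A1) if the vertices lie in one block and (A2) otherwise.

**Part 4: Removing any edge creates an $I_t$.** We use Lemma 1 with $\nu=w+1$.

*Edges between cells.* These are critical by (G2).

*An edge inside a cell.* Take its two ends and one vertex from each other cell of the switch clique through that cell. This set has value $w+2$.

*An edge $p^+p^-$.* Take a transversal of a switch clique in a block with empty body that reserves the zone of $p$.

*An edge from a vertex $u$ of a cell $a_1$ to a literal $\xi$.* Let $Z$ be the zone of $\xi$. By Lemma 4(e), the same block has an adjacent label $a_2$ whose support avoids $Z$. Apply Lemma 3(c) to the part of the support of $a_1$ in $Z$. Use the restriction of the resulting line to $Z$ as the body of an opposite prototype. Reserve $Z$ and the at most four zones of that opposite side met by the supports of $a_1,a_2$.

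In any block of this prototype, every cell with switch $w$ conflicts with $a_1$ exactly at the point of $\xi$, and does not conflict with $a_2$. By (A1) and (R2), we obtain an independent set of size $w+2$ and cost 1. It contains a neighbor of the mate of $\xi$, and $u$ is its only neighbor of $\xi$. So Lemma 1(c) applies. ∎

## 4 Doubly saturated $R(3,t)$-good graphs

Lemma 2 requires $m\ge2$, so the triangle-free case needs its own, simpler construction. Let $q$ be as before, and write $t-2=2\mu+\varepsilon$ with $\varepsilon\in\{0,1\}$.

A *strip* is a set of points $\{x\in\{f(z),f(z)+1\}\}$, where $(z,x,y)$ is an ordering of the standard coordinates and $f$ is any function. Properly 3-color the cycle on $\mathbb Z_q$. A *probe* is the part of an axis-parallel line on which the varying coordinate has a given color. We have:

$(\ast)$ *For every strip and every point $p$, some probe through $p$ contains no point of the strip other than possibly $p$.*

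Use the $x$-direction if $p$ is in the strip, and the $y$-direction otherwise.

A *band* is a strip with $f$ affine, signed $+$ on $x=f(z)$ and $-$ on $x=f(z)+1$. By interpolation, any two distinct points lie in a band with any prescribed signs.

Give each of two sides nine zones, all disjoint, each consisting of $2K$ planes on which the first coordinate is constant. Extend their union by one more zone to a set $P$ of $\mu$ points. A *body* is now one of the following:

- the empty set;
- a probe restricted to one zone and given a constant sign;
- a band restricted to at most two zones.

On each side, create one core vertex for each body and each set of at most four reserved zones that includes those met by the body. Each side has at most $\Gamma q^2$ vertices, where $\Gamma$ is an absolute constant. Set $K=16\Gamma$.

Give each core vertex an index $h\in\mathbb F_q$, using each index at most $\Gamma q$ times per side. Give it also a vector in $\{+,-\}^{[K]\times\mathbb F_q}$, so that any two vectors differ in at least $Kq/4$ positions. Random vectors have this property with high probability.

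The *domain* of a core vertex is a signed set of points. It consists of the body together with two sets in each unreserved zone of the vertex's own side:

- the points with second coordinate 0 in the first $K$ planes;
- the points with second coordinate $h$ in the last $K$ planes.

Each of these two sets is identified with $[K]\times\mathbb F_q$ and signed by the vector of the vertex. Within each zone, a domain lies in a strip.

**Lemma 6.** *For any $k\ge2$ core vertices on one side, at least $k$ points in the zones of that side receive both signs.*

*Proof.* Some zone of that side is unreserved by $\ell\ge\max(2,k/2)$ of the vertices. If $\ell\le2q$, its first $K$ planes give at least $Kq/4\ge k$ points. Otherwise at least $\ell/(2\Gamma q)$ indices are repeated among these vertices. The last $K$ planes then give at least $K\ell/(8\Gamma)\ge k$ points. ∎

*Proof of Theorem 1 for $s=3$.* First let $\varepsilon=0$. Take vertices $(p,i)$ for $p\in P$ and $i\in\mathbb Z_4$, with matching edges $(p,i)(p,i+2)$.

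Join a core vertex whose domain contains $p$ to $(p,i)$ and $(p,i+1)$. For a left vertex, take $i=0$ or $2$ according to the sign at $p$. For a right vertex, take $i=1$ or $3$. Join opposite core vertices exactly when their domains are disjoint as point sets. The order is at most $2t+O(t^{2/3})$.

By $(\ast)$, we have:

$(\ast\ast)$ *Given a core vertex $u$, a point $p\in P$, and a sign, some opposite core vertex has this sign at $p$ and shares no point other than possibly $p$ with the domain of $u$.*

Indeed, use the probe as a body, and reserve the zone of $p$ and the zones met by the body of $u$.

**Part 1: $\omega(G)<3$.** The core is bipartite, and adjacent core vertices have no common neighbor in the matching. Mates have no common neighbor.

**Part 2: $\alpha(G)=t-1$.** By Lemma 6, any $k\ge2$ vertices on one side have cost at least $2k$ within their own zones. Two nonadjacent opposite vertices have cost at least 1. So $\nu=1$, and $\alpha(G)=2\mu+1$.

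**Part 3: Adding any edge creates a $K_3$.** Nonadjacent opposite core vertices share a neighbor over a common point of their domains. Two vertices on one side are both adjacent to an opposite vertex with empty body that reserves the zones met by their bodies.

Matching vertices over distinct points have a common neighbor given by a band. Nonadjacent ones over the same point have a common neighbor given by a probe.

Finally, consider a core vertex $u$ and a nonneighbor $(p,i)$. If $p$ is in the domain of $u$, use the mate of $(p,i)$. Otherwise use $(\ast\ast)$.

**Part 4: Removing any edge creates an $I_t$.** The ends of a core edge form a set of value 2. A matching edge has no neighbor in the set consisting of one core vertex with empty body that reserves its zone.

If $u$ is adjacent to $(p,i)$ and $(p,i+1)$, apply $(\ast\ast)$ with each sign. The resulting vertices are adjacent to $(p,i+1),(p,i+2)$ and to $(p,i-1),(p,i)$, respectively. Together with $u$, they give the sets required by Lemma 1(c) for these two edges.

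**The case $\varepsilon=1$.** Add one matching edge. Replace each left vertex by two nonadjacent copies, one joined to each end of the new edge.

No triangle appears. Each new matching vertex reaches the remaining left vertices through its mate, and every right or old matching vertex through a left vertex. So the graph is still saturated.

We still have $\nu=1$. Copies of $k\ge2$ distinct left vertices have cost at least $2k$ in the left zones, and two copies of one vertex incur the cost of the new edge. Thus $\alpha(G)=2\mu+2=t-1$.

The old edges remain critical by the same sets. A single right vertex shows that the new matching edge is critical. The two copies of a left vertex show that their edges to its ends are critical. ∎

## 5 A lower bound for the double saturation number

We use Hajnal's theorem [4, Theorem 1] in the following form. Suppose that $H$ is $K_t$-free, that adding any edge creates a $K_t$, and that no vertex is adjacent to all others. Then $H$ has minimum degree at least $2(t-2)$.

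We believe that the next lemma is due to Lovász [5]; see also [6, Chapter 12]. The method is his, and we include a proof only for completeness.

**Lemma 7.** *Let $G$ have $n$ vertices, no isolated vertices, and only critical edges. Let $S$ be a maximum independent set, and put $d=n-2|S|$. Then $T=V(G)\setminus S$ spans at most $\binom{d+1}{2}$ edges.*

*Proof.* First we show that $S$ can be matched into $T$. Otherwise take a minimal $A\subseteq S$ with $|N(A)|<|A|$, and let $a\in A$. Then $A-a$ can be matched onto $N(A)$. An independent set $I$ avoiding $a$ therefore has fewer than $|A|$ vertices in $A\cup N(A)$, so $(I\setminus N(A))\cup A$ is a larger independent set. Thus $a$ lies in every maximum independent set. This is impossible, since $a$ is incident with a critical edge.

Form an $S\times T$ matrix with algebraically independent real entries at the edges and zeros elsewhere. A square submatrix is nonsingular exactly when its rows can be matched to its columns. Hence the kernel $\Phi\subseteq\mathbb R^T$ has dimension $d$.

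Let $ab$ be an edge inside $T$. Choose a set $I$ of size $|S|+1$ spanning only $ab$. Put $U=I\cap T$ and $S_1=S\setminus I$. Then $|U|=|S_1|+1$, and all neighbors of $U$ in $S$ lie in $S_1$.

Since $S$ is maximum, each independent subset of $T$ has at least as many neighbors in $S$ as it has elements. By Hall's theorem, both $U-a$ and $U-b$ can be matched onto $S_1$. So there is a nonzero $\varphi\in\Phi$ supported on $U$, and it satisfies $\varphi(a)\varphi(b)\ne0$. On every other edge $a'b'$ inside $T$, we have $\varphi(a')\varphi(b')=0$.

The quadratic forms $\varphi\mapsto\varphi(a)\varphi(b)$ on $\Phi$, one for each edge inside $T$, are therefore linearly independent. They lie in a space of dimension $\binom{d+1}2$. ∎

*Proof of Theorem 2.* Let $G$ be doubly saturated $R(s,t)$-good on $n$ vertices. Then $\alpha(G)=t-1$ and all edges are critical. Every nonadjacent pair has at least $s-2$ common neighbors, so no vertex is isolated. Take $S,T,d$ as in Lemma 7. Hajnal's theorem, applied to $\overline G$, shows that $G$ has maximum degree at most $d+1$.

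Count paths $uxv$ with $u\in S$ and $x,v\in T$. Each $u\in S$ has at least $|T|-(d+1)=t-2$ nonneighbors $v\in T$. Each such pair gives at least $s-2$ paths.

On the other hand, there are at most $d(d+1)$ choices for the ordered edge $xv$. Given these, there are at most $d$ choices for $u$. Therefore
$$(s-2)(t-1)(t-2)\le d^2(d+1)\le(d+1)^3.$$
Since $n=2t-2+d$, the theorem follows. ∎

## 6 Conclusion

For fixed $s\ge3$ and large $t$, we have determined the leading term of $\mathsf{DS}(s,t)$ and the order of its second term. Three questions remain open here.

- Does $(\mathsf{DS}(s,t)-2t)/t^{2/3}$ converge for fixed $s$? Is the dependence on $s$ in Theorem 2 of the right order?
- What is the least $t$ with $\mathsf{DS}(4,t)<6t-11$? The computations in [7] show that it is at least 6.
- Our construction needs $t$ to be large in terms of $s$. It does not address the question from [7] of whether $\mathsf{DS}(s,s)$ is polynomially bounded.
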